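# The limits of association testing for piecewise stationary sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The overlap of two genomic features is often assessed under a piecewise stationary null model, after the segments have been estimated. Errors in the segmentation bias the statistic, and the usual guarantees stop at $o(n^{1/2})$ segments in a sequence of length $n$. We determine the true limit. Suppose that each feature has its own unknown segmentation, with at most $U$ segments of length at least $\ell$. Under mixing conditions, base pair overlap can be tested with the power of an oracle who knows both mean functions if and only if $U=o(\ell\sqrt n)$. This allows $o(n^{3/4})$ segments. Over a wide range beyond the threshold we find the minimax detection rate to within constants. Our tests estimate no change point. A version without tuning parameters works whenever the sum of the reciprocal segment lengths is below $\sqrt n$ by a power of $\log n$, and up to logarithms this is best possible for every list of lengths. For region overlap the limit is $o(n^{1/2})$ segments, however long they are.

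## 1. Introduction

### 1.1. Background

This paper arises from the method that Bickel, Boley, Brown, Huang and Zhang (2010) developed for the ENCODE project. They modeled genomic features as piecewise stationary sequences. To test two features for association, they segmented the sequences, centered the overlap within segments, and calibrated it by block subsampling. Their model allows any number $U=o(n)$ of segments, and the scale of the segmentation is left to the user.

Two questions underlie this program. How much unknown inhomogeneity can there be before association is confounded with it? And is it necessary to find the segments? We show the following.

- For base pair overlap, ignorance of the segmentation costs nothing exactly when $U/\ell=o(\sqrt n)$, where $\ell$ is the minimum segment length. If only $\ell$ is restricted, the critical length is $n^{1/4}$.
- Past this point the smallest detectable association is $U/(n\ell)$ divided by a logarithm, which we identify.
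- Neither the segments nor their scale need be known.
- Region overlap, the other statistic of Bickel et al., is strictly harder. Its critical length is $n^{1/2}$.

Section 1.2 explains where the exponents come from and reviews earlier work. The model is given in Section 2, the limits in Section 3, and the methods in Section 4. All proofs are in the Appendix.

### 1.2. Motivating examples

Write $I_k$ and $J_k$ for the indicators of the two features at position $k$.

- *A misplaced boundary.* Let all the indicators be independent, with success probabilities that alternate between $1/4$ and $3/4$ on common segments of length $\ell\ge2$. Center both features by their averages over a fixed segmentation. The sum of products of residuals has variance $O(n)$. Its mean is at least $1/8$ for every true boundary that is missed, even by one position. Centering therefore fails once many more than $\sqrt n$ boundaries are missed. For instance, take $\ell\approx n^{2/5}$, a grid of spacing about $\log n$ that misses the boundaries, and subsamples of size about $\log n$. Assumptions A1–A11 of Bickel et al. hold, but their statistic diverges under the null hypothesis. Their Theorem 4.9 thus needs a restriction on $U$.

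- *Boundaries that nearly coincide.* One might look for a statistic $\sum a_{kk'}I_kJ_{k'}$ whose null mean is zero for all segmentations. But the indicator of one position is the difference of two step functions. If the two features may have different boundaries, bilinearity forces $a_{kk}=0$ away from the ends of the sequence. No such statistic gives any weight to the overlap.

- *Jumps too small to see.* A jump much larger than $\ell^{-1/2}$ can be recognized from its two flanks, and its neighborhood can be discarded without locating it. A pair of smaller jumps adds about $1/\ell$ to the centered overlap. This suggests a total bias of $U/\ell$, to be compared with noise of order $\sqrt n$.

Earlier methods fall into three groups. The first estimates the means and correlates the residuals, as in Bickel et al. (2010), Shah and Peters (2020) and Wieck-Sosa, Haddad and Ramdas (2025). The last two require the product of the estimation errors to be $o(n^{-1/2})$, which for step functions means $U=o(\sqrt n)$. The second group compares the data with shifted copies, and assumes that one sequence is stationary [Harris (2020)].

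The third group uses differences. Bai and Wu (2023) treat cross-correlations under piecewise smooth trends in this way. Following Müller and Stadtmüller (1999), Hao, Niu and Xiao (2023) and Liu et al. (2025) construct quadratic forms in a single sequence whose expectations are unaffected by frequent, separated mean shifts. These are the closest results to ours, and the second example shows why they do not extend to two features with separate segmentations. For Hölder smooth means, thresholds for root-$n$ inference on a covariance were found by Robins et al. (2009). We know of no corresponding result for the model below.

## 2. The piecewise stationary model

### 2.1. Genomic motivation

Two features may respond to the same large-scale structure without changing at exactly the same base. In their analysis of the CFTR locus, Bickel et al. segmented each feature separately, and the union of the change points produced some very short pieces. We therefore restrict the segments of each feature, and place no restriction on how the two segmentations are related.

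### 2.2. Mathematical formulation

We observe $(I_k,J_k)\in\{0,1\}^2$ for $k=1,\dots,n$. The mixing number $m(k)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $t$, all events $A$ determined by positions up to $t$, and all events $B$ determined by positions from $t+k$ on. We assume:

**A1.** Each of $(I_k)$ and $(J_k)$ is stationary on every segment of its own unknown partition of $\{1,\dots,n\}$ into intervals.

**A2.** $m(k)\le c_0k^{-\beta}$ for fixed $c_0\ge1$ and $\beta>2$.

**A3.** Each partition has at most $U=U_n$ segments, all of length at least $\ell=\ell_n$, where $U\ell\le n$.

Let $\mathcal P(n,U,\ell)$ be the set of laws satisfying A1–A3. The null hypothesis $H_0$ is that the vectors $(I_k)$ and $(J_k)$ are independent. Put $\mu_k=EI_k$, $\nu_k=EJ_k$, and

$$
\theta=\frac1n\sum_k\operatorname{Cov}(I_k,J_k),\qquad 
\Delta=\sum_{t\in\mathbb Z}\max_k|\operatorname{Cov}(I_k,J_{k+t})|,
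$$

where covariances with an index out of range are zero. Thus $\theta$ is the expected base pair overlap per position in excess of chance, and $\Delta$ measures association at all lags. Both vanish under $H_0$.

## 3. The oracle statistic and the limits of inference

An oracle who knew the means would use

$$
Q=\sum_k(I_k-\mu_k)(J_k-\nu_k),\qquad \sigma_n^2=\operatorname{Var}(Q)/n .
$$

Call a sequence of laws *local* if $\sqrt n\Delta$ is bounded and $\liminf\sigma_n>0$. Fix $\alpha\in(0,1)$. By Lemma A.1, along a local sequence the oracle's one-sided test satisfies

$$
P(\text{reject})=1-\Phi\big(z_{1-\alpha}-\sqrt n\,\theta/\sigma_n\big)+o(1). \tag{3.1}
$$

A test has *oracle power* on a model if (3.1) holds along every local sequence in the model. Equivalently, (3.1) holds uniformly on $\{\sqrt n\Delta\le t,\ \sigma_n\ge1/t\}$ for each $t$. This includes asymptotically correct size.

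We also need a measure of what can be detected when oracle power is out of reach. Fix $\Lambda\ge24$, and let $H_1(\rho)$ consist of the laws with $\theta\ge\rho$ and $\Delta\le\Lambda\theta$. The second condition says that the association is spread along the sequence, and that a fixed share of it occurs at lag zero. Within $\mathcal P(n,U,\ell)$ define

$$
R_n(\rho)=\inf_{\text{tests}}\Big\{\sup_{H_0}P(\text{reject})+\sup_{H_1(\rho)}P(\text{accept})\Big\}.
$$

The answer to both problems depends on

$$
D_n=\frac{U}{\ell\sqrt n}.
$$

For the positive results of this section, segments must be long compared with the range of dependence:

**A4.** $\ell\ge n^\gamma$ for a fixed $\gamma>1/(2\beta)$.

**Theorem 3.1.** *On $\mathcal P(n,U,\ell)$:*

1. *If A4 holds and $D_n\to0$, then Algorithm 4.1 with a single scale has oracle power.*
2. *If $D_n$ does not tend to zero, then no test has oracle power.*
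3. *If $D_n\to\infty$, then $R_n(t/\sqrt n)\to1$ for every $t>0$.*

If $\ell\ge n^{1/4}$, then A4 holds automatically. Taking $U=\lfloor n/\ell\rfloor$ gives the following.

**Corollary 3.2.** *Assume A1 and A2, and suppose that the segments are restricted only to have length at least $\ell$. A test with oracle power exists if and only if $\ell/n^{1/4}\to\infty$.*

The next result describes the loss beyond the threshold.

**Theorem 3.3.** *Assume A4 and $U^3\le n^2\ell^4$, and put*

$$
r_n=\frac1{\sqrt n}\Big\{1+\frac{D_n}{\log(e+D_n)}\Big\}.
$$

*For every $\delta>0$ there are positive constants $c_*,C_*$ such that, for all large $n$,*

$$
R_n(c_*r_n)\ge1-\delta,\qquad R_n(C_*r_n)\le\delta .
$$

*The second inequality does not need $U^3\le n^2\ell^4$.*

For example, let $U=\lfloor n/\ell\rfloor$ and $\beta>7/2$. The detection rate is $n^{-1/2}$ for $\ell\ge n^{1/4}$, and it is

$$
\frac{1}{\ell^2\log(e+n/\ell^4)}\qquad\text{for } n^{1/7}\le\ell\le n^{1/4}.
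$$

The centering in our first example has a bias of order $1/\ell$ per position, so the gain is more than a full factor of $\ell$. We do not determine the rate when $U^3$ is of larger order than $n^2\ell^4$.

The lower bounds in both theorems use only laws under which different positions are independent. They are caused by the unknown segmentation, and no stronger mixing assumption removes them.

## 4. Screening based methods

### 4.1. Description of algorithm

The algorithm takes a cell length $h$, a threshold $K\ge1$, and scales $g_s=10^sg_0$ for $s=0,\dots,q$, where $g_0$ is a multiple of $h$. Write $G=g_q$ and $\phi(u)=\min\{1,(2-|u|)_+\}$.

**Algorithm 4.1.**

(a) Divide the positions into consecutive *cells* $c$ of length $h$. With bars denoting cell averages, compute
$$S_c=\sum_{k\in c}(I_k-\bar I_c)(J_k-\bar J_c).$$

(b) For each scale $g=g_s$, divide the positions into consecutive *blocks* $B$ of length $g$. Let $B^{+i}$ and $B^{-i}$ be the translates of $B$ by $ig$ and $-ig$. Compute

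$$
W_B=\frac1{\sqrt g}\Big(\sum_{B^{+2}}I_k-\sum_{B^{-2}}I_k\Big),\qquad
W'_B=\frac1{\sqrt g}\Big(\sum_{B^{+4}}J_k-\sum_{B^{-4}}J_k\Big),
$$

and set $w_B=\phi(W_B/K)\,\phi(W'_B/K)$.

(c) Let $w_c$ be the product of $w_B$ over the $q+1$ blocks containing $c$. For each complete block $B_j$ of length $G$, other than the first four and the last four, put $T_j=\sum_{c\subset B_j}w_cS_c$.

(d) Reject $H_0$ if $\sum_jT_j>z_{1-\alpha}(\sum_jT_j^2)^{1/2}$.

The running time is $O(n)$. Step (a) is the centering of Bickel et al. on a fine fixed grid, and step (d) is a block variance estimate of the type of Carlstein (1986). The contrasts in step (b) resemble the local statistics of Niu and Zhang (2012), but they omit the block being judged and its neighbors. These gaps make the two screening factors and $S_c$ nearly independent. A jump of size $a$ then survives with expected weight at most $CK/(|a|\sqrt g)$, so the bias it causes is $O(hK^2/g)$ whatever the value of $a$.

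The logarithm in Theorem 3.3 requires a sharper screen. There we replace $\phi$ by a deconvolution kernel [Stefanski and Carroll (1990); Jin (2008)], with a variance estimated within each flank.

### 4.2. Choice of scale

Using all scales at once removes both the choice of scale and the minimum segment length. For this we strengthen A2:

**B1.** $m(k)\le e^{-c_1k}$ for a fixed $c_1>0$.

Let $\mathcal H_n=\sum_i1/n_i$, where $n_i$ runs over the lengths of the segments of both features.

**Theorem 4.2.** *In Algorithm 4.1 take $h=K=g_0=\lceil\log^2n\rceil$, and take $q$ as large as possible subject to $G\le n^{1/4}$. Then (3.1) holds along every local sequence satisfying A1, B1 and*

$$
\mathcal H_n=o\big(\sqrt n/\log^{12}n\big).
$$

We have not tried to optimize the logarithms or to tune the procedure for finite samples. Apart from logarithms, however, the condition cannot be improved for any list of lengths.

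**Corollary 4.3.** *For each $n$, let $(n_i)$ be positive integers with sum $n$, and suppose that $\sum_in_i^{-1}/(\sqrt n\log n)\to\infty$. Consider all laws satisfying A1 and B1 in which each feature has, for every $x$, no more segments of length at most $x$ than this list has. In this model $R_n(t/\sqrt n)\to1$ for every $t>0$.*

### 4.3. Testing with region overlap

Region overlap counts the runs of the first feature that meet the second. We consider runs of length at most a fixed $p\ge2$. For $1\le i\le p$ and $k\le n-p-1$, put

$$
I_k^{(i)}=(1-I_k)I_{k+1}\cdots I_{k+i}(1-I_{k+i+1}),\qquad J_k^{(i)}=1-\prod_{t=1}^i(1-J_{k+t}),
$$

and set both to zero for larger $k$. The count is $\sum_{i,k}I_k^{(i)}J_k^{(i)}$. Define $Q$, $\theta$ and $\Delta$ by adding the corresponding quantities for the $p$ pairs $(I^{(i)},J^{(i)})$. Then define $\sigma_n$ and oracle power as before.

**Theorem 4.4.** *On $\mathcal P(n,U,\ell)$, a test with oracle power for region overlap exists if and only if $U=o(\sqrt n)$.*

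Long segments do not help here. A run can straddle a boundary, and the probability of such a run can be abnormal although the two flanks have the same law.

## Appendix: Proofs

Throughout, $n$ is large. Constants $C$ depend only on the mixing bound, and in Section A.6 also on $p$.

### A.1. Preliminaries

Let $f_1,\dots,f_r$ be complex random variables of modulus at most one, determined by intervals at mutual distance at least $k$. The inequality of Volkonskii and Rozanov (1959) states that

$$
\Big|E\prod_i f_i-\prod_i Ef_i\Big|\le16(r-1)m(k). \tag{A.1}
$$

Let $\xi_k$ be centered, uniformly bounded functions of $(I_k,J_k)$. Since $\sum km(k)<\infty$, for any set $A$, position $t$ and interval $B$,

$$
E\Big(\sum_A\xi_k\Big)^2\le C|A|,\qquad \sum_{k\le t<k'}|E\xi_k\xi_{k'}|\le C,\qquad E\Big(\sum_B\xi_k\Big)^4\le C|B|^2. \tag{A.2}
$$

For the last bound, order four indices and let $d$ be their largest gap. The expected product is at most $Cm(d)+|E\xi_{k_1}\xi_{k_2}||E\xi_{k_3}\xi_{k_4}|$ in absolute value, with $m(0)=1$. There are at most $C|B|(d+1)^2$ quadruples for each $d\le|B|$.

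Next, attach variables $V_1,\dots,V_M$ to consecutive blocks of length $g$. Suppose that $|V_j|\le ag$, and that $V_j$ depends only on its own block and the four on either side. Then

$$
\operatorname{Var}\sum_jV_j\le C\sum_j\operatorname{Var}V_j+Ca^2M. \tag{A.3}
$$

Indeed, pairs with $|j-j'|\le9$ are handled by Cauchy–Schwarz. For the others, (A.1) bounds the covariance by $Ca^2(|j-j'|-9)^{-2}$.

**Lemma A.1.** *Let $Y=g^{-1/2}\sum_B\xi_k$ for an interval $B$ of length $g$, and let $v=\operatorname{Var}Y$. Then*

$$|Ee^{isY}-e^{-s^2v/2}|\le C(1+|s|^3)g^{-1/25}.$$

*Proof.* Cut $B$ into alternate long and short intervals, of lengths $\lceil g^{2/5}\rceil$ and $\lceil g^{8/25}\rceil$, truncating the last. By (A.2), the short intervals contribute at most $Cg^{-1/25}$ to $Y$ in $L_2$. Removing them changes the characteristic function by at most $C|s|g^{-1/25}$ and the variance by at most $Cg^{-1/25}$.

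Now make the long intervals independent. By (A.1), this changes the characteristic function by at most $Cg^{3/5}g^{-16/25}$. By (A.2), it changes the variance by at most $Cg^{-2/5}$. The independent summands are bounded by $Cg^{-1/10}$ and have bounded total variance. Replacing them one at a time by Gaussian variables costs $C|s|^3g^{-1/10}$. ∎

Put $\varepsilon_k=I_k-\mu_k$, $\eta_k=J_k-\nu_k$, $Q_A=\sum_A\varepsilon_k\eta_k$ and $\zeta_c=h\bar\varepsilon_c\bar\eta_c$. Expanding $S_c$ gives

$$
S_c=Q_c-\zeta_c+L_c,
$$

$$
L_c=\sum_{k\in c}\{(\mu_k-\bar\mu_c)\eta_k+\varepsilon_k(\nu_k-\bar\nu_c)+(\mu_k-\bar\mu_c)(\nu_k-\bar\nu_c)\}.
$$

Here $|L_c|\le3h$, and $L_c=0$ unless a mean changes inside $c$. With $\kappa_c=\sum_{k\in c}(\mu_k-\bar\mu_c)^2$ and $\kappa'_c=\sum_{k\in c}(\nu_k-\bar\nu_c)^2$, we have $|EL_c|\le(\kappa_c\kappa_c')^{1/2}$. Also $|EQ_c|\le h\Delta$ and $|E\zeta_c|\le\Delta$, while (A.2) gives $E\zeta_c^2\le C$. Hence, by (A.2) and (A.3), for a block $B$ of length $g$,

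$$
EQ_B^4\le C(g^2+g^4\Delta^4),\qquad E\Big(\sum_{c\subset B}\zeta_c\Big)^2\le C\Big(\frac gh+\frac{g^2\Delta^2}{h^2}\Big). \tag{A.4}
$$

Along a local sequence with $g\le n^{1/4}$, the terms involving $\Delta$ can be dropped. If the means change $O(U)$ times and $G\le n^{1/4}$, it follows that

$$
\sum_jE\Big(\Big|\sum_{c\subset B_j}\zeta_c\Big|+\sum_{c\subset B_j}|L_c|\Big)^2\le C\Big(\frac nh+hUG\Big). \tag{A.5}
$$

From now on, $V_j=T_j-Q_{B_j}$.

**Lemma A.2.** *Suppose that $G\to\infty$ and $G\le n^{1/4}$. If, along a local sequence,*

$$
\sum_jEV_j=o(\sqrt n),\qquad \sum_jEV_j^2=o(n),
$$

*then Algorithm 4.1 satisfies (3.1).*

*Proof.* By (A.3), $\operatorname{Var}\sum V_j=o(n)$. At most $9G$ positions are omitted, so $\sum T_j=Q+o_P(\sqrt n)$. By Lemma A.1, $(Q-n\theta)/(\sqrt n\sigma_n)$ is asymptotically standard normal.

By (A.2),
$$\sum_j EQ_{B_j}^2=n\sigma_n^2+O(n/G+G+nG\Delta^2).$$
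Applying (A.3) to $Q_{B_j}^2/G$ and using (A.4) gives $\operatorname{Var}\sum Q_{B_j}^2\le CnG$. Thus $\sum Q_{B_j}^2=n\sigma_n^2+o_P(n)$. The same holds for $\sum T_j^2$, because $\sum V_j^2=o_P(n)$. ∎

### A.2. The effect of screening

Call a block *clean* if neither feature has a boundary within the union of that block and the four on either side. At each scale, one boundary makes at most nine blocks unclean.

Let $u_B=EW_B$, and let $W_B^*$ be a version of $W_B$ in which the two flanks are independent. Put $\psi_B=E\phi(W_B^*/K)$ and $\Psi_c=\prod_{B\supset c}\psi_B$. Define $\psi'_B$ and $\Psi'_c$ in the same way from $W'_B$. Since $\operatorname{Var}W_B^*\le C$ and $|u|\phi(u/K)\le K$,

$$
|u_B|\psi_B\le K+E|W_B^*-u_B|\le CK,\qquad 1-\psi_B\le C/K^2\ \text{ if $B$ is clean}. \tag{A.6}
$$

We have $\phi(u)=2(1-|u|/2)_+-(1-|u|)_+$, and a triangular function is a characteristic function. So $\phi$ is the Fourier transform of a signed measure of total variation at most 3. This expresses $w_cS_c$ as an integral of products, with one factor for $c$ and one for each of its $4(q+1)$ flanks.

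These intervals are at mutual distance at least $g_0$. In particular, the flanks at scale $g_s$ lie within $4g_s$ of the block at the next scale, whose own flanks are more than $10g_s$ away. By (A.1),

$$
|Ew_cS_c-\Psi_c\Psi'_cES_c|\le he_n,\qquad e_n=C(q+1)9^{q+1}m(g_0). \tag{A.7}
$$

Summing over the cells in use gives

$$
\Big|\sum_jEV_j\Big|\le\frac{n\Delta}h+2h\Delta\sum_c|1-\Psi_c\Psi_c'|+\sum_c(\Psi_c^2\kappa_c+\Psi_c'^2\kappa'_c)+ne_n. \tag{A.8}
$$

Finally, suppose that $c$ contains a boundary of $I$ whose adjacent segments both have length at least $5g_s$. Let $a$ be the jump in the mean, and let $B\supset c$ have length $g_s$. Then $u_B=a\sqrt{g_s}$ and $\kappa_c\le ha^2$, so

$$
\Psi_c^2\kappa_c\le h\,u_B^2\psi_B^2/g_s\le ChK^2/g_s. \tag{A.9}
$$

Bounds (A.6) and (A.9) hold equally for $J$.

### A.3. Proofs of Theorem 3.1(1) and Theorem 4.2

*Proof of Theorem 3.1(1).* Put $\omega=\min(D_n^{-1/2},\log n)$, $h=K=\lceil\omega^{1/4}\rceil$ and $q=0$. Let $G$ be the largest multiple of $h$ not exceeding $\min(\ell/5,n^{1/4})$. We have $U/\ell\le\sqrt n/\omega^2$ and $U^2\le Un/\ell\le n^{3/2}/\omega^2$. Therefore

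$$UG/n\le1/\omega,\qquad U/G\le C\sqrt n/\omega .$$

By (A.6), (A.8), (A.9) and A4,

$$
\Big|\sum_jEV_j\Big|\le Cn\Delta\Big(\frac1h+\frac1{K^2}+\frac{UG}n\Big)+\frac{CUhK^2}G+CnG^{-\beta}=o(\sqrt n).
$$

For the second moment, use

$$|V_j|\le(1-w_{B_j})|Q_{B_j}|+\Big|\sum_{c\subset B_j}\zeta_c\Big|+\sum_{c\subset B_j}|L_c|.$$

By Cauchy–Schwarz and (A.4), the first term has second moment at most $CG\,P(w_{B_j}<1)^{1/2}$. For a clean block this is at most $CG/K$. With (A.5),

$$\sum_j EV_j^2\le C(n/K+UG+n/h+hUG)=o(n).$$

Lemma A.2 applies. ∎

*Proof of Theorem 4.2.* Write $\mathcal H_n=\sqrt n/\omega^2$, so that $\omega/\log^6n\to\infty$. Let $U$ be the total number of segments of the two features. By Cauchy–Schwarz, $U^2\le2n\mathcal H_n$. Since $n^{1/4}/10<G\le n^{1/4}$, again $UG/n\le C/\omega$ and $U/G\le C\sqrt n/\omega$.

Consider (A.8). By B1, $ne_n\to0$. Every block inside a clean $B_j$ is clean, so the first two terms total at most

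$$Cn\Delta\{1/h+(q+1)/K^2+UG/n\}=o(\sqrt n).$$

Suppose that $c$ contains a boundary of $I$, and let $d$ be the length of the shorter adjacent segment. If $d<5h$, then $\kappa_c\le h\le5h^2/d$. Otherwise apply (A.9) at the largest scale not exceeding $d/5$, which is at least $\min(d/50,G)$. In both cases $\Psi_c^2\kappa_c\le Ch^3(1/d+1/G)$. The third term of (A.8) is thus at most $Ch^3(\mathcal H_n+U/G)=o(\sqrt n)$.

For the second moment, by (A.5) it suffices to bound

$$Z_j=\sum_{c\subset B_j}(1-w_c)(Q_c-\zeta_c).$$

Put $X_B=\sum_{c\subset B}(Q_c-\zeta_c)$, so that $EX_B^2\le C|B|$ by (A.4). Use the identity $1-\prod_sw_s=\sum_s(1-w_s)\prod_{s'>s}w_{s'}$ for the weights of the blocks containing a cell. Its $s$th term is constant on blocks of length $g_s$. Hence

$$
|Z_j|\le\sum_{B\subset B_j}1(w_B<1)\,|X_B|,
$$

where the sum runs over all scales.

Under B1, Theorem 1 of Merlevède, Peligrad and Rio (2009) gives, for an interval $B$ of length $g\ge4$,

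$$
P\Big(\Big|\sum_B\xi_k\Big|\ge x\Big)\le2\exp\Big\{-\frac{x^2}{C(g+x\log g\log\log g)}\Big\}.
$$

Take $x=K\sqrt g/2$. Outside an event of probability at most $Cne^{-K/C}$, every clean block has weight one. Since $|Z_j|\le2G$, the exceptional event contributes $o(1)$ to $\sum EZ_j^2$.

Let $N_{sj}$ count the unclean blocks of length $g_s$ in $B_j$. Then $N_{sj}g_s\le G$ and $\sum_jN_{sj}\le9U$. By the Minkowski and Cauchy–Schwarz inequalities,

$$
\sum_jEZ_j^2\le o(1)+C\sum_j\Big(\sum_sN_{sj}\sqrt{g_s}\Big)^2\le o(1)+C(q+1)^2UG=o(n).
$$

Lemma A.2 applies. ∎

### A.4. The upper bound in Theorem 3.3

Fix an integer $h\ge5$. Use one scale $G$, the largest multiple of $h$ not exceeding $\min(\ell,n^{1/4})/h$. Constants $C_h$ may also depend on $h$ and $\gamma$.

*Local variances.* For a block $B$, let $Y_B=G^{-1/2}\sum_BI_k$ and $v_B=\operatorname{Var}Y_B$. By (A.2), $v_B\le v^*$ for a constant $v^*$ determined by A2. Put $b=\lceil G^{1/5}\rceil$. Divide $B$ into consecutive pairs of intervals of length $b$, discarding any remainder. Let $d_i$ be the difference of the two sums of $I_k$ in the $i$th pair, and set

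$$\hat v_B=\min\Big(v^*,\ G^{-1}\sum_i d_i^2\Big).$$

By (A.2), $\sum\operatorname{Var}d_i=Gv_B+O(G/b+b)$. Since $B$ contains at most one boundary of $I$, at most one $Ed_i$ is nonzero, and $|d_i|\le b$. By (A.3), $\operatorname{Var}\sum d_i^2\le Cb^3G$. It follows that $E|\hat v_B-v_B|\le CG^{-1/5}$.

Put $F_B(s)=\exp(isY_B+s^2\hat v_B/2)$. With Lemma A.1 we obtain

$$
|EF_B(s)-e^{isEY_B}|\le Ce^{Cs^2}G^{-1/25}. \tag{A.10}
$$

*Weights.* For $\lambda\ge1$, replace $\phi(W_B/K)$ by the real random variable

$$
\phi_B=\int_{-\lambda}^{\lambda}F_{B^{+2}}(s)\,F_{B^{-2}}(-s)\Big(1-\frac{|s|}\lambda\Big)\frac{ds}\lambda .
$$

Define $\phi'_B$ likewise from $J$ and $B^{\pm4}$. Use $w_B=\phi_B\phi_B'$ in step (c), and set $\hat\theta=n^{-1}\sum T_j$. As before, $\psi_B$ and $\psi_B'$ denote the expectations with independent flanks.

There is a constant $C_1$ such that, with $\Gamma=e^{C_1\lambda^2}$, the product of the two $F$'s is bounded by $\Gamma$ and

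$$
|\phi_B|\le\frac{\Gamma}{1+W_B^2},\qquad \Big|\psi_B-\frac{\sin^2(\lambda u_B/2)}{(\lambda u_B/2)^2}\Big|\le\Gamma G^{-1/25}. \tag{A.11}
$$

The second bound follows from (A.10). For the first, note that $\phi_B$ is the Fourier transform at $W_B$ of a continuous function with compact support. Its integral and the total variation of its derivative are at most $e^{C\lambda^2}$, so we may integrate by parts twice.

Choose $\lambda^2=1+\delta_0\log(e+D_n)$. We have $D_n\le\sqrt n$, and $G$ grows at least as a fixed power of $n$. So for a small enough fixed $\delta_0>0$,

$$
\Gamma^4\lambda^2G^{-1/25}\to0,\qquad \Gamma^2\le C\sqrt n\,r_n. \tag{A.12}
$$

Then $|\psi_B|\le2$ for all blocks, and $\psi_B=1+o(1)$ uniformly over clean blocks. Moreover,

$$|u_B\psi_B|\le C/\lambda. \tag{A.13}$$

If $|u_B|\le\Gamma\lambda$, this follows from the second bound in (A.11) and from (A.12). Otherwise use $u^2/(1+W^2)\le2+2(W-u)^2$. With the first bound in (A.11) it gives $u_B^2|\psi_B|\le C\Gamma$, and (A.13) follows again.

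*Risk.* The argument for (A.7) and (A.8) applies with $e_n=C\Gamma^2G^{-\beta}$. By (A.13), the bound in (A.9) becomes $Ch/(G\lambda^2)$. Since $UG/n\le1/h$, and the omitted positions contribute at most $9G\Delta/n$,

$$
|E\hat\theta-\theta|\le\Big\{\frac Ch+o(1)\Big\}\Delta+\frac{CUh}{nG\lambda^2}+C\Gamma^2G^{-\beta}.
$$

The middle term is at most $C_hD_n/(\sqrt n\lambda^2)$ if $\ell\le n^{1/4}$, and at most $C_h/\sqrt n$ otherwise. The last term is at most $C_hr_n$, by A4 and (A.12).

By (A.4), $ET_j^2\le C_h\Gamma^4(G+G^2\Delta^2)$. Thus (A.3) gives $\operatorname{Var}\hat\theta\le C_h\Gamma^4(1+G\Delta^2)/n$. Uniformly over the model,

$$
\{E(\hat\theta-\theta)^2\}^{1/2}\le C_hr_n+\{C/h+o(1)\}\Delta .
$$

Reject when $\hat\theta>C_*r_n/2$. By Chebyshev's inequality, the error probabilities under $H_0$ and under $H_1(C_*r_n)$ are each at most $4\{C_h/C_*+C\Lambda/h+o(1)\}^2$. Choose first $h$ and then $C_*$ large. ∎

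### A.5. The lower bounds

We build a covariance at one position out of four placements of a pair of boundaries. We then hide the jumps by matching moments, a device used by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

**Lemma A.3.** *Let $U\ge8$ and $N=\lceil n/U\rceil$. Let $d\ge1$ be an integer, and suppose that*

$$0<\rho\le\{100Nd\max(d,\ell)\}^{-1}.$$

*There are priors $\Pi_0,\Pi_1$ on laws in $\mathcal P(n,U,\ell)$ with independent positions, $3/16\le\sigma_n\le1/4$ and $\Delta\le\rho/4$, such that:*

1. *$\Pi_0(H_0)=1$ and $\Pi_1\{H_1(\rho/96)\}\ge1-e^{-U/288}$.*
2. *The mixtures $\bar P_0,\bar P_1$ satisfy $\chi^2(\bar P_1,\bar P_0)\le\exp(nN\rho^4+n\rho^24^{-d})-1$.*

*Proof.* Put $x_k=2I_k-1$ and $y_k=2J_k-1$. Densities and $L_2$ norms refer to independent uniform signs. Use $M=\lfloor n/4N\rfloor$ independent stretches of length $4N$, and leave the remaining positions uniform. Note that $N\ge\ell$ and $U/16\le n/8N\le M\le U/4$. We describe one stretch.

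Let $A>0$ satisfy $A^2=\min\{1/4,d/(50\ell)\}$. Bernstein's inequality says that $|f'(0)|\le(d/A)\sup_{[-A,A]}|f|$ for polynomials $f$ of degree at most $d$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\pi$ on $[-A,A]$, of total variation at most $d/A$, with

$$\int a\,\pi(da)=1,\qquad\int a^j\pi(da)=0\quad(2\le j\le d).$$

For $N<\tau\le2N$, define

$$
p_{\tau,a}(x)=\prod_{k=\tau+1}^{\tau+\ell}(1+ax_k),\qquad p^+_{\tau,a}(x)=(1+ax_\tau)\,p_{\tau,a}(x).
$$

Each is the density of a feature with one altered segment, of length $\ell$ or $\ell+1$, and at least $N$ uniform positions on either side. Put $\bar p_\tau=\int a\,p_{\tau,a}\,\pi(da)$. Expanding the product shows that $\bar p_\tau$ has mean one and

$$
\|\bar p_\tau-1\|^2\le\sum_{j\ge d}\binom\ell jd^2A^{2j}\le d^2\sum_{j\ge d}\Big(\frac{e\ell A^2}d\Big)^j\le d^2\sum_{j\ge d}16^{-j}\le4^{-d}.
$$

Now consider

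$$
\begin{aligned}
\Sigma&=\sum_\tau\iint(p^+_{\tau,a}-p_{\tau,a})(x)\,(p^+_{\tau,b}-p_{\tau,b})(y)\,\pi(da)\pi(db)\\
&=\sum_\tau x_\tau y_\tau\,\bar p_\tau(x)\bar p_\tau(y).
\end{aligned}
$$

The first line is a signed mixture of null densities. The mixing measure has total mass zero and total variation at most $4Nd^2/A^2\le200Nd\max(d,\ell)$. After multiplication by $\rho$, its positive and negative parts have equal mass at most one. Adding the same multiple of the uniform density to both, we can write $\rho\Sigma=f^+-f^-$, where $f^\pm$ are probability mixtures of null densities.

Let $f=\prod_\tau(1+\rho x_\tau y_\tau)$, and define the priors by the mixtures

$$f_0=(1+f^+)/2,\qquad f_1=(f+f^-)/2 .$$

Then

$$
2(f_1-f_0)=\Big(f-1-\rho\sum_\tau x_\tau y_\tau\Big)-\rho\sum_\tau x_\tau y_\tau\{\bar p_\tau(x)\bar p_\tau(y)-1\}.
$$

The first bracket has squared norm $(1+\rho^2)^N-1-N\rho^2\le N^2\rho^4$. The terms of the last sum are orthogonal, because $\bar p_\tau$ involves only positions after $\tau$. Each has squared norm at most $(1+4^{-d})^2-1\le3\cdot4^{-d}$. Since $f_0\ge1/2$,

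$$\chi^2(f_1,f_0)\le N^2\rho^4+3N\rho^24^{-d}.$$

Taking the product over the stretches proves the second assertion.

Each feature has at most $2M+1\le U$ segments, all of length at least $\ell$. The variance of $\varepsilon_k\eta_k$ is $(1-a^2)(1-b^2)/16$ with $|a|,|b|\le1/2$, or else $(1-\rho^2)/16$. This gives the bounds on $\sigma_n$.

Under $\Pi_1$, each stretch has density $f$ with probability $1/2$. By Hoeffding's inequality, at least $M/3$ of them do, except with probability at most $e^{-M/18}$. In that case $\Delta=\rho/4$ and $\theta\ge\rho MN/(12n)\ge\rho/96$. ∎

We use the bound $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ on total variation. The lemma gives

$$R_n(\rho/96)\ge1-\mathrm{TV}(\bar P_0,\bar P_1)-e^{-U/288}.$$

Since $N\le2n/U$, it applies to $\rho=t/\sqrt n$ whenever $t\le D_n/(200d^2)$. For such $\rho$ we have $nN\rho^4\le2t^4/U$.

*Proof of Theorem 3.1(2).* Pass to a subsequence on which $D_n\ge\delta$, where $0<\delta\le1$. Then $U\to\infty$. Fix $d$, and apply the lemma with $t=\delta/(200d^2)$. It gives $\limsup\mathrm{TV}\le t2^{-d}$.

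A test with oracle power rejects under $\bar P_0$ with probability tending to $\alpha$. Under $\bar P_1$, the lower limit of its rejection probability is at least

$$1-\Phi(z_{1-\alpha}-t/24)\ge\alpha+c_\alpha t,$$

where $c_\alpha>0$ depends only on $\alpha$. This is impossible once $2^{-d}<c_\alpha$. ∎

*Proof of Theorem 3.1(3).* For each fixed $d$, the lemma eventually applies to $\rho=96t/\sqrt n$. It gives $\limsup\chi^2\le\exp\{(96t)^24^{-d}\}-1$. Let $d\to\infty$. ∎

*Proof of the lower bound in Theorem 3.3.* Independent positions with density $1+\rho xy$ have $\theta=\Delta=\rho/4$. Their $\chi^2$ divergence from the uniform law is at most $e^{n\rho^2}-1$. This gives the lower bound of order $n^{-1/2}$, which suffices when $D_n\le1$.

For $D_n>1$, take $d=\lceil2\log(e+D_n)\rceil$, which is at most $\ell$ by A4. The lemma applies to $\rho=tD_n/(200d\sqrt n)$ for any $t\le1$. We have $n\rho^24^{-d}\le t^2$ and

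$$nN\rho^4\le t^4U^3/(n^2\ell^4)\le t^4.$$

Choose $t$ small and take the larger of the two lower bounds. ∎

*Proof of Corollary 4.3.* Group the lengths into dyadic ranges $(\ell/2,\ell]$. There are $O(\log n)$ ranges, so one of them contains $U'$ lengths with $U'/(\ell\sqrt n)\to\infty$. Put $U=\lfloor U'/2\rfloor$, so that $U\ell\le n$. Every law in $\mathcal P(n,U,\ell)$ with independent positions belongs to the model. The proof of Theorem 3.1(3) uses only such laws. ∎

### A.6. Proof of Theorem 4.4

*Sufficiency.* The sequence of vectors $(I_k^{(i)},J_k^{(i)})_{i\le p}$ satisfies A2 with a larger constant, and its mean changes at most $CU$ times. Use Algorithm 4.1 with all weights equal to one, and with $S_c$ summed over $i$. Choose $h\to\infty$ with $h\le\log n$ and $hU=o(\sqrt n)$. Let $G$ be the largest multiple of $h$ not exceeding $n^{1/4}$.

The arguments of Section A.1 apply to this sequence. They give

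$$\Big|\sum_j EV_j\Big|\le n\Delta/h+ChU=o(\sqrt n),$$

and (A.5) gives $\sum EV_j^2=o(n)$. Lemma A.2 yields (3.1).

*Necessity.* Pass to a subsequence on which $U/\sqrt n$ is bounded away from zero. By shrinking the model we may suppose that $U\le n^{2/3}$. Use the stretches of Lemma A.3, so that $N\to\infty$. Take $\rho=t/\sqrt n$, with $t>0$ fixed and so small that $N\rho\le1/2$. Put $z_\tau=x_\tau x_{\tau+1}y_\tau y_{\tau+1}$, and on each stretch compare

$$
f_0=1-\rho\sum_{N<\tau\le2N}z_\tau,\qquad f_1=\prod_{N<\tau\le2N}(1-\rho z_\tau).
$$

The function $1-z_\tau$ is the average over $a=\pm1$ of

$$(1+ax_\tau x_{\tau+1})(1-ay_\tau y_{\tau+1}).$$

This is a 1-dependent null density, under which each feature is i.i.d. on either side of a boundary at $\tau$. So the product of the $f_0$'s is a mixture of null laws in the model.

The $z_\tau$ are independent signs under the uniform law, and $f_0\ge1/2$. Hence $\chi^2(f_1,f_0)\le2N^2\rho^4$. As $MN^2\rho^4\to0$, the total variation distance between the two products tends to zero.

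Under $f_1$ each feature is i.i.d. The signs $s_k=x_ky_k$ are independent of $x$. They form a Markov chain with $Es_ks_{k+1}=-\rho_k$, where $\rho_k=\rho$ in the second quarter of a stretch and $\rho_k=0$ elsewhere. The chain regenerates at each step with probability at least $1-\rho$. Thus $m(k)\le\rho^k$, and the law belongs to the model.

For sets $S,S'$ of positions, $E\prod_Sx_k\prod_{S'}y_k$ vanishes unless $S=S'$. If $S=S'\ne\emptyset$, it is at most $\rho$ in absolute value. Expanding $I_k^{(i)}$ and $J_{k'}^{(i)}$ in such products gives $\Delta\le C\rho$. Direct calculation gives

$$
\operatorname{Cov}(I_k^{(i)},J_k^{(i)})=4^{-i-1}\Big\{1-\prod_{\tau=k+1}^{k+i-1}(1-\rho_\tau)\Big\}\ge0 .
$$

The terms with $i=2$ show that $\theta\ge\rho MN/(64n)\ge\rho/512$.

It remains to bound $\sigma_n$ from below under all these laws. In each, the first quarter of a stretch is uniform and independent of everything else. Let $\mathcal T$ consist of the positions in these quarters that are more than $2p+4$ from their ends. Then $|\mathcal T|\ge n/16$. For $\tau\in\mathcal T$, the term of $Q$ indexed by $(i,k)$ has covariance $-4^{-i-1}$ with $z_\tau$ if $k<\tau<k+i$, and zero otherwise. So $\operatorname{Cov}(Q,z_\tau)\le-1/64$. Cauchy–Schwarz applied to $Q$ and $\sum_{\mathcal T}z_\tau$ gives $\operatorname{Var}Q\ge|\mathcal T|/64^2$.

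All the laws are therefore uniformly local. Since $\sigma_n\le C$, (3.1) would separate the two rejection probabilities by a positive constant. This contradicts the convergence in total variation. ∎
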